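# REVERSIBLE TREATMENTS UNDER HIDDEN CONFOUNDING: IDENTIFICATION AND ESTIMATION IN COMPOSABLE STOCHASTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-valued treatment which can be switched back and forth in continuous time and which interacts with observed outcomes and hidden processes. We assume that the switching intensities are bounded above and away from zero, and that very short excursions of the treatment have very small effects. Prior knowledge is expressed by a linear space $L$ of directions in which the hidden processes may move the logarithms of these intensities. We give a necessary and sufficient condition for the effect of a given treatment plan to be identified from observation. All plans are identified if and only if $L$ contains no nonzero gradient. In particular, for an on/off treatment it suffices that *either* starting *or* stopping is unconfounded. We then consider $n$ independent observations of a time-homogeneous finite Markov system with bounded intensities, any number of hidden states, and an on/off treatment with a known constant stopping intensity. The minimax error is $n^{-1/2+o(1)}$ for the effect of rescaling the starting intensity, and $n^{-\Theta(1/\log\log n)}$ for every fixed plan other than never treating.

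2020 *Mathematics Subject Classification*: Primary 62D20; Secondary 60J27, 62H22, 62C20.

*Key words and phrases*: causality, composable processes, continuous time Bayesian networks, hidden confounding, identifiability, minimax rates.

## 1. Introduction

**Background.** Causal models distinguish conditioning by observation from conditioning by intervention. Their central problem is to decide when the second can be computed from the first although some variables are hidden. For acyclic graphs the answer is known [12, 17]. It is negative already when a treatment and its outcome have one hidden common cause.

For processes with feedback, a natural setting is that of composable Markov processes [16], also called continuous time Bayesian networks (CTBN) [11]. Niemiro [10] showed that their densities are products of conditional-by-intervention densities, and he deduced separation criteria for both kinds of conditional independence. We start from this factorisation and ask what observation reveals about intervention when a part of the system is hidden.

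The general identification results in continuous time essentially require that the treatment is not confounded by hidden processes [15, 18]. This requirement has been traded for instruments [13], for observability of a latent state [20], or for mixed proportional hazards with a confounder constant in time [1]. We show that much of it can be dropped when the treatment is reversible, and we determine exactly how much.

**Outline and the contribution of this paper.** Section 2 defines the model. The hidden processes need not be Markov or exogenous, and they may be affected by the treatment. There are three restrictions:

- every treatment level can be reached from every other;
- the switching intensities are bounded above and away from zero;
- the system reacts continuously to the treatment path.

The last property is automatic for finite CTBNs.

In Section 3 we show that the product of the hidden intensities around any cycle of treatment levels can be treated as an observed process (Theorem 3.2). The reason is that a very fast excursion around the cycle changes the likelihood by this product and changes nothing else. No other function of the intensities has this property (Proposition 3.5).

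Section 4 contains the main result, Theorem 4.1. For every linear pattern of confounding and every treatment plan, it decides whether the effect of the plan is identified. For example, suppose that $k$ levels are joined by all $k(k-1)$ transitions. The usual assumption is that all these transitions are unconfounded. It is necessary and sufficient that the unconfounded ones contain a spanning tree, so $k-1$ transitions can be enough. For $k=2$, patients may start a drug for arbitrary unrecorded reasons, provided that they stop it for recorded ones. There is no such result in discrete time: if the outcome responds only to the first decision of untreated patients, we are back in the unidentified acyclic case.

Very fast excursions are rare, so one may doubt that such a theorem has statistical content. Section 5 treats time-homogeneous finite Markov systems in which the unconfounded part of the intensities is known and constant. Every identified plan can be estimated at a rate that does not depend on the number of hidden states. For on/off treatments we prove matching lower bounds, and some effects turn out to be estimable at an almost parametric rate (Theorem 5.1).

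Several ideas are borrowed. Cycle products go back to Kolmogorov's reversibility criterion [6]. Products of transition blocks were used to identify finite models of ion channels in [3], and short waiting times to recover cycle affinities in [9]. The proof of Theorem 3.2 is related to the recovery of the intensity of a Cox process from factorial moments [4]. Our counterexamples use the intertwining of Rogers and Pitman [14]. Section 5 uses extrapolation with signed weights, as in [5], and moment matching, as in [8].

## 2. Composable systems with a hidden part

**Definitions.** Let $\Gamma=(S,E)$ be a finite, strongly connected directed graph without self-loops, with $|S|\ge2$. Its vertices are the treatment levels and its edges are the possible switches. A level may be the joint configuration of several nodes of a network. The treatment $\mathbf A=(A_t,\ 0\le t\le u)$ starts from a fixed level $o$.

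For an array $\lambda\in(0,\infty)^E$, a level $b$ and a directed walk $r=(b_0,\dots,b_k)$ we write
$$\lambda(b)=\sum_{c:(b,c)\in E}\lambda(b,c),\qquad \lambda[r]=\prod_{j=1}^k\lambda(b_{j-1},b_j).$$

A *schedule* $w$ on $[0,t]$ consists of a walk $(b_0=o,b_1,\dots,b_k)$ and jump times $0\le t_1\le\dots\le t_k\le t$. Thus several jumps may be made at the same instant. If all the inequalities are strict then $w$ is a *trajectory*. The measure $\mathrm dw$ is the counting measure on walks combined with the Lebesgue measure on jump times, as in [10, Appendix A]. Convergence $w_n\to w$ means that the walks are the same and the times converge.

A *plan* is a right-continuous function $a:[0,u)\to S$ with finitely many jumps. Every schedule $w$ induces a plan $a_w$, which ignores visits of zero duration. By strong connectivity every plan is induced by some schedule.

We need to name only two other parts of the system. The process $\mathbf Y$ collects all the observed covariates and outcomes. It is càdlàg, with values in a Polish space having at least two points. The hidden process $\boldsymbol\lambda=(\lambda_t)$ is the array of switching intensities. It is càdlàg, with values in $[m,M]^E$ for some $0<m<M<\infty$.

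For every plan $a$ we are given a law $P^a$ of $(\mathbf Y,\boldsymbol\lambda)$, with expectation $E^a$. This is the conditional-by-intervention distribution, given that the treatment is forced to follow $a$. All other hidden processes have been integrated out of it.

**2.1. Assumption.**

(a) Under $P^a$, the law of $(\mathbf Y,\boldsymbol\lambda)$ on $[0,t]$ depends only on the restriction of $a$ to $[0,t)$.

(b) For every $a$ and $t$, the process $(\mathbf Y,\boldsymbol\lambda)$ is $P^a$-a.s. continuous at $t$.

(c) If $w_n\to w$ then $P^{a_{w_n}}\to P^{a_w}$ weakly, for the Skorokhod topology.

A family $(P^a)$ satisfying Assumption 2.1 will be called a *system*. For a schedule on $[0,t]$ put
$$p_t(w\,\|\,\boldsymbol\lambda)=\prod_{j=1}^k\lambda_{t_j}(b_{j-1},b_j)\,\exp\Big[-\int_0^t\lambda_s(a_w(s))\,\mathrm ds\Big],\tag{2.2}$$
and write $p=p_u$. In the absence of intervention, the law of $(\mathbf A,\mathbf Y,\boldsymbol\lambda)$ is
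$$\mathbb P(\mathrm dw,\mathrm d\mathbf y,\mathrm d\boldsymbol\lambda)=p(w\,\|\,\boldsymbol\lambda)\,P^{a_w}(\mathrm d\mathbf y,\mathrm d\boldsymbol\lambda)\,\mathrm dw.\tag{2.3}$$
This is the factorisation of [10], applied to two blocks which influence each other. In Appendix A we check that $\mathbb P$ is a probability measure and that its restriction to $[0,t]$ has the same form with $p_t$ in place of $p$. The law of $(\mathbf A,\mathbf Y)$ under $\mathbb P$ is the *observed law*.

**2.4. Example.** Let $Z$ be a process on a finite set which has generator $Q_b$ while the treatment is at level $b$. Let $Y_t$ and $\lambda_t$ be functions of $Z_t$. We call this a *finite Markov system*. The processes under plans $a$ and $a'$ can be coupled so that they separate at a bounded rate when $a\neq a'$ and do not separate otherwise. This gives (c), while (a) and (b) are clear.

Thus every time-homogeneous CTBN is covered, whatever its graph and its hidden nodes, if the treatment starts from $o$ and has positive intensities on $E$. One can also take for $Z$ a diffusion whose Lipschitz coefficients depend on $a(t)$, with $Y_t$ and $\lambda_t$ continuous functions of $Z_t$. Then (c) follows from Gronwall's inequality. △

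Condition (c) is a real restriction. It excludes systems which react to the mere number of switches.

**Patterns of confounding.** Let $L$ be a linear subspace of $\mathbb R^E$. Logarithms of arrays are taken entrywise.

**2.5. Definition.** A system has *pattern* $L$ if, for every $a$ and $t$, the class of $\log\lambda_t$ modulo $L$ is $P^a$-a.s. a measurable function of $(Y_s,\ s\le t)$. A plan $a$ is *identified under* $L$ if any two systems with pattern $L$ and the same observed law give the same law of $\mathbf Y$ under $P^a$.

The function in this definition is unknown and may depend on $a$ and $t$. The pattern $L=\{0\}$ is the usual assumption of no unmeasured confounding, while $L=\mathbb R^E$ imposes nothing. To say that the switches in a set $E_0\subseteq E$ are unconfounded is to take for $L$ the arrays vanishing on $E_0$. No pattern restricts the way in which hidden processes affect $\mathbf Y$.

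## 3. What observation reveals about hidden intensities

**Cycle products.** Let $\mathcal C$ be the set of simple directed cycles of $\Gamma$, and put
$$\kappa_t=(\lambda_t[\gamma]:\gamma\in\mathcal C).$$
The *gradient* of $h:S\to\mathbb R$ is the array $\nabla h(b,c)=h(c)-h(b)$. We need two elementary facts.

**3.1. Lemma.** (a) *An array in $\mathbb R^E$ has sum zero over every cycle if and only if it is a gradient.*

(b) *For every level $b$ there is a finite set $\mathcal D_b$ of walks from $b$ to $b$ such that each $\lambda[\gamma]$, $\gamma\in\mathcal C$, has the form $\lambda[\delta']/\lambda[\delta]$ with fixed $\delta,\delta'\in\mathcal D_b$.*

*Proof.* (a) Gradients have sum zero over cycles. Conversely, if all cycle sums vanish then so do the sums over all closed walks. Define $h(b)$ as the sum along a walk from $o$ to $b$. Appending a fixed walk back to $o$ shows that the choice does not matter, and the array equals $\nabla h$.

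(b) Let $\delta$ be a walk from $b$ to $b$ visiting all levels, and obtain $\delta'$ by inserting $\gamma$ into it. ∎

For a schedule $w$ on $[0,t]$, let $\mu_t^w$ be the image of the finite measure $p_t(w\,\|\,\boldsymbol\lambda)\,P^{a_w}$ under the map which returns $(\mathbf Y,\boldsymbol\kappa)$ restricted to $[0,t]$.

**3.2. Theorem.** *Two systems with the same observed law have the same measure $\mu_t^w$ for every $t\in[0,u]$ and every schedule $w$ on $[0,t]$. In particular, they have the same joint law of $(\mathbf A,\mathbf Y,\boldsymbol\kappa)$.*

*Proof.* We may use common bounds $m,M$ for both systems. Fix $t>0$ and a bounded continuous function $f$ of the path of $\mathbf Y$ on $[0,t]$. Let
$$F(w)=E^{a_w}\big[p_t(w\,\|\,\boldsymbol\lambda)f(\mathbf Y)\big].$$
By (2.3), $F$ is a density of the signed measure $B\mapsto\mathbb E\big[f(\mathbf Y)\,\mathbb 1(\mathbf A|_{[0,t]}\in B)\big]$. Hence the observed law determines $F$ almost everywhere.

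We claim that $F$ is continuous. Let $w_n\to w$. By Assumption 2.1(c) and the Skorokhod representation theorem, we may assume that the corresponding processes $(\mathbf Y^n,\boldsymbol\lambda^n)$ converge a.s. to $(\mathbf Y,\boldsymbol\lambda)$. By Assumption 2.1(b), the limit is a.s. continuous at $t$ and at the jump times $t_j$ of $w$. Consequently, the restrictions to $[0,t]$ converge, $\lambda^n_{t_j^n}\to\lambda_{t_j}$, and $\lambda^n_s\to\lambda_s$ for almost all $s$. Bounded convergence gives $F(w_n)\to F(w)$. For each walk, the trajectories form a dense open subset of the simplex of schedules. So the observed law determines $F$ at *every* schedule.

Now fix $w$ and times $s_1,\dots,s_l\in(0,t)$ which are not jump times of $w$. At each time $s_i$ insert into $w$ the closed walk $\delta\in\mathcal D_{a_w(s_i)}$ exactly $n_{i,\delta}$ times. The new schedule $w'$ induces the same plan as $w$. Therefore
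$$F(w')=E^{a_w}\Big[p_t(w\,\|\,\boldsymbol\lambda)f(\mathbf Y)\prod_{i,\delta}\lambda_{s_i}[\delta]^{\,n_{i,\delta}}\Big].$$
The variables $\lambda_{s_i}[\delta]$ are bounded, so these moments, for all $f$, determine their joint distribution with $\mathbf Y$ under $p_t(w\,\|\,\boldsymbol\lambda)P^{a_w}$. By Lemma 3.1(b), they determine the joint distribution of $(\mathbf Y,\kappa_{s_1},\dots,\kappa_{s_l})$. Since $\boldsymbol\kappa$ is càdlàg and a.s. continuous at $t$, the measure $\mu_t^w$ is determined.

The case $t=0$ follows by taking the marginals at time $0$ and letting $t\searrow0$. The last assertion follows by integrating $\mu_u^w$ with respect to $\mathrm dw$. ∎

**Invisible confounding.** The next construction hides a confounder inside any Markov chain. It is an instance of the intertwining in [14].

**3.3. Lemma.** *Let $q$ be a generator on a finite set, and let $x_0$ be an initial state. For each state $x$ let $\pi_x$ be a strictly positive probability vector on $\{-1,1\}$. There is a Markov chain $(X,U)$ with the following properties.*

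- *Its components never jump together, $X_0=x_0$, and $U_0$ has law $\pi_{x_0}$.*
- *When $U=v$, the component $X$ jumps from $x$ to $x'$ with intensity $q(x,x')\pi_{x'}(v)/\pi_x(v)$.*
- *When $X=x$, the component $U$ has a generator $G_x$ satisfying*
$$\pi_xG_x=\sum_{x'\ne x}q(x,x')(\pi_{x'}-\pi_x).\tag{3.4}$$
- *The process $X$ alone is a Markov chain with generator $q$.*

*Proof.* Denote the right hand side of (3.4) by $\varphi_x$. Its two entries sum to zero. For large $B$, the intensities
$$G_x(-v,v)=\frac{B+\varphi_x(v)/2}{\pi_x(-v)}$$
are positive and satisfy (3.4).

Let $D_{xx'}$ be the diagonal matrix with entries $q(x,x')\pi_{x'}(v)/\pi_x(v)$, and let $K_x=G_x-\sum_{x'\neq x}D_{xx'}$. Then
$$\pi_xD_{xx'}=q(x,x')\pi_{x'},\qquad \pi_xK_x=q(x,x)\pi_x.$$
A path of $X$ with states $x_0,\dots,x_k$ and holding times $d_0,\dots,d_k$ has density
$$\pi_{x_0}e^{d_0K_{x_0}}D_{x_0x_1}e^{d_1K_{x_1}}\cdots e^{d_kK_{x_k}}\mathbf 1=\prod_{j=1}^kq(x_{j-1},x_j)\prod_{j=0}^ke^{d_jq(x_j,x_j)}.$$
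This is the density of the chain with generator $q$. ∎

As a first consequence, cycle products cannot be replaced by anything finer in Theorem 3.2.

**3.5. Proposition.** *Let $\Phi$ be a measurable real function on $(0,\infty)^E$. If the observed law determines the law of $\Phi(\lambda_0)$ among all finite Markov systems, then $\Phi(\lambda)$ depends only on the cycle products of $\lambda$.*

*Proof.* By Lemma 3.1(a), two arrays with the same cycle products have the form $q$ and $qe^{\nabla h}$. Let $\mathbf Y$ be constant and let $\mathbf A$ be the Markov chain with intensities $q$. Apply Lemma 3.3 with $\pi_b(1)=\varepsilon e^{h(b)}$ and $\varepsilon$ small. We get a second system with the same observed law, in which $\lambda_0=qe^{\nabla h}$ with positive probability. In the first system $\lambda_0=q$. Hence $\Phi(qe^{\nabla h})=\Phi(q)$. ∎

## 4. Characterisation of identified plans

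Fix a pattern $L$. Call two levels *equivalent*, and write $b\approx c$, if
$$h(b)=h(c)\quad\text{for every }h\text{ with }\nabla h\in L.$$
For a plan $a$, let $S(a)$ consist of $o$, the levels taken by $a$, and all the levels which can be reached in one switch from a level taken by $a$.

**4.1. Theorem.** *A plan $a$ is identified under $L$ if and only if all the levels in $S(a)$ are equivalent. If they are not, then there are two finite Markov systems with pattern $L$ and a binary outcome which have the same observed law but different laws of $\mathbf Y$ under $P^a$.*

The condition can be checked by solving linear equations. It enters the proof through the following lemma.

**4.2. Lemma.** *Let $r$ be a walk between two equivalent levels. There are real numbers $\alpha_\gamma$ such that*
$$\lambda[r]\Big/\prod_{\gamma\in\mathcal C}\lambda[\gamma]^{\alpha_\gamma}$$
*is a continuous function of the class of $\log\lambda$ modulo $L$.*

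*Proof.* Regard the sums over $r$ and over the cycles as linear functionals on $L$. By Lemma 3.1(a), the common kernel of the cycle functionals consists of the gradients lying in $L$. The sum of $\nabla h$ over $r$ is the difference of the values of $h$ at the ends of $r$, so it vanishes on this kernel. Hence, on $L$, the sum over $r$ is a linear combination of the cycle sums. Let $\alpha_\gamma$ be the coefficients. The logarithm of the displayed ratio is then a linear functional of $\log\lambda$ which vanishes on $L$. ∎

*Proof of Theorem 4.1. Sufficiency.* Suppose that $a$ takes the successive values $c_1,\dots,c_l$, starting at times $0=s_1<\dots<s_l$. Put $c_0=o$. Choose a walk $r_j$ from $c_{j-1}$ to $c_j$, taking $r_1$ empty if $c_1=o$. Let $w$ be the schedule which runs through the whole of $r_j$ at time $s_j$. Then $a_w=a$ and
$$p(w\,\|\,\boldsymbol\lambda)=\prod_{j=1}^l\lambda_{s_j}[r_j]\,\exp\Big[-\int_0^u\sum_{c}\lambda_s(a(s),c)\,\mathrm ds\Big].\tag{4.3}$$
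Every term on the right is of the form $\lambda_s[r]$, where $r$ is either some $r_j$ or a single edge leaving $a(s)$. In both cases the ends of $r$ lie in $S(a)$, so they are equivalent.

Consider two systems with pattern $L$ and the same observed law, and fix one such pair $(s,r)$. By Lemma 4.2 and Definition 2.5, $\lambda_s[r]$ is $P^a$-a.s. a function of $(\mathbf Y,\boldsymbol\kappa)|_{[0,s]}$. Call this function $g$ in the first system and $g'$ in the second.

We show that $g$ and $g'$ agree. If $r=r_j$, let $w'$ be the part of $w$ preceding $r_j$. If $r$ is an edge leaving $a(s)$, let $w'$ be the part of $w$ in $[0,s]$. Regard $w'$ as a schedule on $[0,s]$, and obtain $w''$ by appending $r$ at time $s$. Both schedules induce $a$ on $[0,s)$. By (2.2) and Assumption 2.1(a),
$$\mu_s^{w''}=g\,\mu_s^{w'}\ \text{ in the first system},\qquad \mu_s^{w''}=g'\mu_s^{w'}\ \text{ in the second}.$$
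By Theorem 3.2 these measures do not depend on the system. Hence $g=g'$ almost everywhere with respect to $\mu_s^{w'}$. The weight $p_s(w'\,\|\,\boldsymbol\lambda)$ is strictly positive, so in either system $\mu_s^{w'}$ has the same null sets as the $P^a$-law of $(\mathbf Y,\boldsymbol\kappa)|_{[0,s]}$. Thus one function represents $\lambda_s[r]$ in both systems.

The integrand in (4.3) is càdlàg, so the integral is a limit of Riemann sums involving countably many fixed times. It follows that there is a single measurable function $G>0$ such that $p(w\,\|\,\boldsymbol\lambda)=G(\mathbf Y,\boldsymbol\kappa)$ holds $P^a$-a.s. in both systems. Therefore in both systems the $P^a$-law of $(\mathbf Y,\boldsymbol\kappa)$ is $G^{-1}\mu_u^w$. By Theorem 3.2 these laws coincide.

*Necessity.* Suppose that $\nabla h\in L$ and $h$ is not constant on $S(a)$. In the first system, let $\mathbf A$ be a Markov chain with intensities $q(b,c)>0$, to be chosen below. Let $\mathbf Y$ start from $0$ and jump permanently to $1$ with intensity $1$, regardless of the treatment. This system has pattern $L$, and $P^a(Y_t=0)=e^{-t}$.

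The second system is obtained by applying Lemma 3.3 to $X=(A,Y)$ with
$$\pi_{b,y}(v)=\frac{e^{v(h(b)+y)}}{2\cosh(h(b)+y)}.$$
It has the same observed law. Its array $\log\lambda_t$ is the sum of $U_t\nabla h$ and a function of $Y_t$, so it also has pattern $L$.

Assume, for a contradiction, that $P^a(Y_t=0)=e^{-t}$ for all $t\le u$ in the second system too. Put
$$\eta_t(v)=e^tP^a(Y_t=0,\ U_t=v).$$
The row vector $\eta_t$ is continuous in $t$, and $\eta_0=\pi_{o,0}$. On an open interval where $a=b$, it satisfies
$$\dot\eta_t=\eta_t(G_{b,0}-D_b+I),\qquad D_b=\operatorname{diag}\big(\pi_{b,1}(v)/\pi_{b,0}(v)\big).$$
Our assumption says that $\eta_t\mathbf 1=1$. Differentiating gives $\eta_tD_b\mathbf 1=1$. These two linear equations are independent, because the entries of $D_b$ are proportional to $e^v$. Both are satisfied by $\pi_{b,0}$. Hence $\eta_t=\pi_{b,0}$ on the interval.

Continuity of $\eta$ now shows that $h(b)=h(o)$ for every level $b$ taken by $a$. Moreover, $\dot\eta_t=0$, so (3.4) gives
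$$0=\pi_{b,0}(G_{b,0}-D_b+I)=\sum_cq(b,c)(\pi_{c,0}-\pi_{b,0})$$
for every such $b$.

If $a$ takes a level $b$ with $h(b)\neq h(o)$, we have a contradiction for any $q$. Otherwise there is an edge $(b,c)$ with $b$ taken by $a$ and $h(c)\ne h(b)$. Then $\pi_{c,0}\neq\pi_{b,0}$, and we get a contradiction by choosing $q(b,c)$ large compared with the other intensities. ∎

**4.4. Corollary.** (a) *All plans are identified under $L$ if and only if $L$ contains no nonzero gradient.*

(b) *Suppose that the switches in $E_0\subseteq E$ are unconfounded and nothing is assumed about the others. A plan $a$ is identified if and only if $S(a)$ lies in one connected component of $(S,E_0)$, with directions ignored. All plans are identified if and only if this graph is connected.*

*Proof.* There is a plan which takes all levels, and this gives (a). In (b), $\nabla h\in L$ means that $h$ is constant on the components of $(S,E_0)$. ∎

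If all plans are identified, then so is every policy which chooses bounded switching intensities as functions of the observed past. Its law is obtained by putting these intensities into (2.2) and (2.3).

**4.5. Example.** Let $S=\{0,1\}$. If either of the two switches is unconfounded then all plans are identified. If both may be confounded without restriction then no plan is identified.

Next, consider doses $0,1,2,3$, changed by one step at a time, with $o=0$. Assume only that the reductions $1\to0$ and $2\to1$ are unconfounded. Then a plan is identified if and only if it stays in $\{0,1\}$. △

**4.6. Example.** It is not necessary that any switch be unconfounded. Suppose that all intensities are multiplied by a common hidden factor, which may vary in time, respond to the treatment and drive the outcome. Then $L$ consists of the constant arrays. A constant gradient is zero, so all plans are identified.

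If $E$ is symmetric, we may even allow a separate hidden factor for each pair of opposite switches. Then $L$ consists of the symmetric arrays, while gradients are antisymmetric. △

## 5. Estimation

**Setting and result.** Fix $\Gamma$, $L$, $u$, $m<M$ and a known array $\ell\in\mathbb R^E$. Let $\mathcal M$ be the class, assumed nonempty, of finite Markov systems such that:

- every $Q_b$ has total jump intensities at most $M$;
- the array $\lambda$ always lies in $[m,M]^E$ and satisfies $\log\lambda\in\ell+L$;
- $Y_t=f(Z_t)$ with $|f|\le1$.

The number of states of $Z$, its initial law, its generators and the functions $f$ and $\lambda$ are unknown and otherwise arbitrary. We observe $n$ independent copies of $(\mathbf A,\mathbf Y)$. For a parameter $\theta$, let
$$R_n(\theta)=\inf_{\hat\theta}\sup_{\mathcal M}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}.$$
For a plan $a$ put $\theta_a=E^aY_u$.

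By the *on/off case* we mean that $S=\{0,1\}$ and $o=0$, that stopping has a known constant intensity $\beta\in[m,M]$, and that the starting intensity is any function of $Z$ with values in $[m,M]$. This describes a study which can randomise discontinuation but cannot control who starts the treatment. In this case, let $\theta^{(\chi)}$ be the mean of $Y_u$ when the starting intensity in (2.2) is multiplied by $\chi\ge0$. This is an incremental intervention in the spirit of [7], and $\chi=0$ means never treating.

Put $\psi_n=\log n/\log\log n$. Below, $C$ and $\epsilon$ denote positive constants which may change from line to line. They depend only on the fixed objects above and on $a$ or $\chi$.

**5.1. Theorem.** *The following bounds hold for all large $n$.*

(a) *If all the levels in $S(a)$ are equivalent, then $R_n(\theta_a)\le e^{-\epsilon\psi_n}$.*

(b) *In the on/off case, for every plan $a\not\equiv0$,*
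$$e^{-C\psi_n}\le R_n(\theta_a)\le e^{-\epsilon\psi_n}.$$

(c) *In the on/off case, for every $\chi\ge0$,*
$$\epsilon n^{-1/2}\le R_n(\theta^{(\chi)})\le n^{-1/2}e^{C\psi_n}.$$

**Smoothing of schedules.** We use a simple extrapolation formula. Let $x_0,\dots,x_N$ be equally spaced points from $x_-$ to $x_+$, where $0<x_-<x_+$. Lagrange interpolation gives coefficients $c_i$ such that, for all polynomials $P$ of degree at most $N$,
$$\sum_{i=0}^Nc_iP(x_i)=P(0),\qquad 1\le\sum_{i=0}^N|c_i|\le\Big(\frac{2e\,x_+}{x_+-x_-}\Big)^N.\tag{5.2}$$
Indeed, $\sum_ic_i=1$ and $|c_i|\le\big(Nx_+/(x_+-x_-)\big)^N/(i!\,(N-i)!)$.

From now on let $F(w)=E^{a_w}[p(w\,\|\,\boldsymbol\lambda)Y_u]$. For a signed measure $\sigma$ on schedules, $\sigma_k$ is its restriction to schedules with $k$ jumps, and $\|\cdot\|$ is the total variation norm. The next lemma lets us estimate integrals of $F$ over schedules which are never observed.

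**5.3. Lemma.** *Let $N\ge1$ and let $\sigma$ be a finite signed measure on schedules with at most $N$ jumps. There is a function $\phi$ on trajectories, constructed from $\sigma$ and $N$ alone, such that throughout $\mathcal M$,*
$$\Big|\mathbb E[\phi(\mathbf A)Y_u]-\int F\,\mathrm d\sigma\Big|\le\frac{C^N\|\sigma\|}{N!},\qquad \mathbb E\,\phi(\mathbf A)^2\le C^N\sum_{k\le N}k!\,\|\sigma_k\|^2.$$

*Proof.* Fix a walk $(b_0,\dots,b_k)$ with $k\le N$. Let $\Delta$ be its simplex of jump times, of volume $u^k/k!$. In terms of the holding times $d_0,\dots,d_k$,
$$F=\nu\,e^{d_0K_{b_0}}D_{b_0b_1}e^{d_1K_{b_1}}\cdots e^{d_kK_{b_k}}f.$$
Here $\nu$ is the initial law of $Z$, the diagonal matrix $D_{bc}$ contains the values of $\lambda(b,c)$, and $K_b=Q_b-\sum_cD_{bc}$. In the operator norm induced by the supremum norm,
$$\|D_{bc}\|\le M,\qquad \|K_b\|\le B:=(2+|S|)M.$$
Expand the exponentials and use $\sum_jd_j=u$. We see that on $\Delta$ the function $F$ differs from a polynomial of degree at most $N$ by at most
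$$M^k\sum_{j>N}\frac{(Bu)^j}{j!}\le\frac{C^N}{N!}.\tag{5.4}$$

Take $x_i$ and $c_i$ from (5.2) with $x_-=1/2$ and $x_+=1$. Replace a point mass at $\mathbf t\in\Delta$ by the signed measure
$$\sum_{i=0}^Nc_i\,\mathrm{Unif}\big(\mathbf t+x_i(\Delta-\mathbf t)\big).$$
It is supported in $\Delta$, by convexity. It has norm at most $(4e)^N$ and a density bounded by $(4e)^N2^kk!/u^k$. If $P$ is a polynomial of degree at most $N$, its integral against this measure is $P(\mathbf t)$. To see this, apply (5.2) to $x\mapsto P(\mathbf t+x(\mathbf t'-\mathbf t))$ and average over $\mathbf t'\in\Delta$.

Apply this replacement to $\sigma$, walk by walk, and let $\phi$ be the density of the resulting measure with respect to $\mathrm dw$. By (2.3), $\mathbb E[\phi(\mathbf A)Y_u]=\int\phi F\,\mathrm dw$. The first assertion follows from (5.4).

On trajectories with $k$ jumps, $|\phi|\le C^Nk!\,\|\sigma_k\|$. The probability of $k$ jumps is at most $(|S|Mu)^k/k!$. This gives the second assertion. ∎

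Our estimators are sample means of $\phi(\mathbf A)Y_u$. It remains to choose $\sigma$.

*Proof of Theorem 5.1(a).* Let $w$ be the schedule in (4.3), and put $W=1/p(w\,\|\,\boldsymbol\lambda)$. Then
$$\theta_a=E^a\big[p(w\,\|\,\boldsymbol\lambda)\,W\,Y_u\big].$$
Since $\ell$ is known, Lemmas 4.2 and 3.1(b) express every term $\lambda_s[r]$ in (4.3) as a known constant times a product of known real powers of $\lambda_s[\delta]$, $\delta\in\mathcal D_{a(s)}$.

Choose $M_*$ and $\varepsilon\in(0,1)$ so that all these $\lambda_s[\delta]$ lie in $[\varepsilon M_*,M_*]$. Put
$$\zeta_{s,\delta}=1-\lambda_s[\delta]/M_*\in[0,1-\varepsilon].$$
Expand the powers of $1-\zeta_{s,\delta}$ by the binomial series, and then expand the exponential in $W$. We obtain
$$W=\sum_{i\ge0}\int\zeta_{t_1,\delta_1}\cdots\zeta_{t_i,\delta_i}\,\mathrm d\tau_i,$$
where $\tau_i$ are known signed measures on $i$-tuples of pairs $(t,\delta)$. The coefficients of $(1-z)^\alpha$ are dominated by those of $(1-z)^{-|\alpha|}$, and the norm of a product measure is the product of the norms. Hence
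$$\sum_i\|\tau_i\|z^i\le C(1-z)^{-C}\exp\big[C(1-z)^{-C}\big]\qquad(0\le z<1).$$
Taking $z=1-\varepsilon/2$, we get $\|\tau_i\|\le C(1-\varepsilon/2)^{-i}$. Thus truncating the series for $W$ after degree $J$ causes an error at most $C\varrho^J$, where $\varrho=(1-\varepsilon)/(1-\varepsilon/2)<1$.

Now multiply out the $\zeta$'s. A product of factors $\lambda_t[\delta]$, multiplied by $p(w\,\|\,\boldsymbol\lambda)$, equals $p(w'\,\|\,\boldsymbol\lambda)$, where $w'$ is obtained by inserting the closed walks into $w$. Since $a_{w'}=a$, we arrive at
$$\Big|\theta_a-\int F\,\mathrm d\sigma\Big|\le C\varrho^J.$$
Here $\sigma$ is a known measure with $\|\sigma\|\le C^J$, carried by schedules with at most $C_1J$ jumps for a constant $C_1$.

Take $N=\lfloor\psi_n/2\rfloor$ and $J=\lfloor N/C_1\rfloor$. By Lemma 5.3, the root mean square error of the sample mean is at most
$$C\varrho^J+C^N/N!+C^N\sqrt{N!/n}.$$
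We have $N!=n^{1/2+o(1)}$ and $C^N=n^{o(1)}$. The first term dominates, and (a) follows. ∎

*Proof of Theorem 5.1(b).* The upper bound is a case of (a). For the lower bound, take $x_i$ and $c_i$ from (5.2) with $x_-=m$ and $x_+=M$. Put $\Sigma=\sum_i|c_i|\le C^N$.

We define two systems, labelled $+$ and $-$. In both, a hidden index is drawn at time $0$ and equals $i$ with probability $|c_i|/\Sigma$. Given $i$, the starting intensity is $x_i$. The outcome starts from $0$. While the treatment is on, it jumps permanently, with intensity $M$, to the value $\pm\operatorname{sign}c_i$. Both systems belong to $\mathcal M$. If $|a|>0$ is the time for which $a$ is on, then
$$\theta_a^\pm=\pm\big(1-e^{-M|a|}\big)/\Sigma.$$

The two observed laws differ only in the sign of a nonzero outcome, and a nonzero outcome requires at least one start. Their total variation distance is therefore at most
$$\frac1\Sigma\int_{\{w:\,k\ge1\}}\Big|\sum_ic_i\,p(w\,\|\,x_i)\Big|\,\mathrm dw,$$
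where $p(w\,\|\,x)$ is (2.2) with constant starting intensity $x$.

Suppose that $w$ has $k$ jumps, of which $j\ge1$ are starts, and is off for a time $d\le u$. Then $p(w\,\|\,x)$ equals $x^je^{-xd}$ times a factor which is free of $x$ and at most $M^{k-j}$. Expand $e^{-xd}$ in powers $x^l$. By (5.2), the terms with $j+l\le N$ cancel in the sum over $i$. The distance is thus at most
$$\sum_{k+l>N}\frac{u^k}{k!}\,\frac{M^{k+l}u^l}{l!}=\sum_{s>N}\frac{(2Mu)^s}{s!}\le\frac{C^N}{N!}.$$
For $N=\lceil2\psi_n\rceil$ this is $o(1/n)$. So the distance between the laws of the two samples tends to zero. Le Cam's two-point bound [19, Chapter 2] gives $R_n(\theta_a)\ge\epsilon/\Sigma\ge e^{-C\psi_n}$. ∎

*Proof of Theorem 5.1(c).* Multiplying the starting intensity by $\chi$ multiplies $p(w\,\|\,\boldsymbol\lambda)$ by
$$\chi^{\#\text{starts of }w}\,\exp\Big[\frac{1-\chi}{\beta}\int_{\{s:\,a_w(s)=0\}}\lambda_s[\delta]\,\mathrm ds\Big],$$
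where $\delta=(0,1,0)$ and $0^0=1$. Expand the exponential and insert the walks $\delta$ into $w$, as in the proof of (a). We get $\theta^{(\chi)}=\int F\,\mathrm d\sigma$ for a known signed measure $\sigma$.

The part of $\sigma$ coming from trajectories with $j$ jumps and from $i$ insertions has norm at most $C^{i+j}/(i!\,j!)$. It is carried by schedules with $k=j+2i$ jumps. Since $k!/(i!\,i!\,j!)\le3^k$, we have $1/(i!\,j!)\le3^{k/2}/\sqrt{k!}$. Consequently,
$$\|\sigma_k\|\le C^k/\sqrt{k!}.$$
As $|F|\le M^k$ on schedules with $k$ jumps, discarding the parts with $k>N$ costs at most $C^N/\sqrt{N!}$.

Apply Lemma 5.3 to the remaining measure. The total bias is at most $C^N/\sqrt{N!}$, and the variance of the sample mean is at most $C^N/n$. Let $N$ be the least integer with $N!\ge n$. Then $N\sim\psi_n$, and the upper bound follows.

For the lower bound, let $\mathbf Y$ be a constant sign, independent of the treatment. The problem then contains the estimation of a Bernoulli parameter, for which the minimax error is of order $n^{-1/2}$. ∎

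## Appendix A. The observational measure

Let $R(\mathrm dw)=p(w\,\|\,\mathbf 1)\,\mathrm dw$ be the law of the Markov chain on $\Gamma$ with all intensities equal to $1$. Consider the probability measure $R(\mathrm dw)P^{a_w}(\mathrm d\mathbf y,\mathrm d\boldsymbol\lambda)$. By Assumption 2.1(a), the past of $(\mathbf Y,\boldsymbol\lambda)$ up to $t$ is conditionally independent of the future of $\mathbf A$ given its past. Hence $\mathbf A$ still has unit intensities in the joint filtration.

By Assumption 2.1(b), we may replace $\lambda_{t_j}$ with $\lambda_{t_j-}$ in (2.2). Therefore
$$p_t(\mathbf A\,\|\,\boldsymbol\lambda)\big/p_t(\mathbf A\,\|\,\mathbf 1),\qquad 0\le t\le u,$$
is the usual likelihood ratio for a change to bounded predictable intensities. It is a martingale with mean one [2, Chapter VI]. This shows that (2.3) is a probability measure and that its restriction to $[0,t]$ is given by $p_t$. Under this measure, $\mathbf A$ jumps to $c$ with intensity $\lambda_{t-}(A_{t-},c)$.

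## References

[1] J. H. Abbring and G. J. van den Berg, *The nonparametric identification of treatment effects in duration models*, Econometrica 71 (2003), 1491–1517.

[2] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, 1981.

[3] W. J. Bruno, J. Yang, and J. E. Pearson, *Using independent open-to-closed transitions to simplify aggregated Markov models of ion channel gating kinetics*, Proc. Nat. Acad. Sci. USA 102 (2005), 6326–6331.

[4] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes, Vol. I*, 2nd ed., Springer, 2003.

[5] I. J. Good and G. H. Toulmin, *The number of new species, and the increase in population coverage, when a sample is increased*, Biometrika 43 (1956), 45–63.

[6] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.

[7] E. H. Kennedy, *Nonparametric causal effects based on incremental propensity score interventions*, J. Amer. Statist. Assoc. 114 (2019), 645–656.

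[8] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

[9] J. van der Meer, B. Ertel, and U. Seifert, *Thermodynamic inference in partially accessible Markov networks: a unifying perspective from transition-based waiting time distributions*, Phys. Rev. X 12 (2022), 031025.

[10] W. Niemiro, *Causal graphs, composable stochastic processes and conditional independence*, Appl. Math. (Warsaw) 51 (2024), 109–130.

[11] U. Nodelman, C. R. Shelton, and D. Koller, *Continuous time Bayesian networks*, in: Proc. 18th Conf. on Uncertainty in Artificial Intelligence, 2002, 378–387.

[12] J. Pearl, *Causality: Models, Reasoning and Inference*, Cambridge Univ. Press, 2009.

[13] L. Pennig, S. W. Mogensen, and N. Kilbertus, *Instrumental variables in continuous-time stochastic processes*, arXiv:2611.07674 (2026).

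[14] L. C. G. Rogers and J. W. Pitman, *Markov functions*, Ann. Probab. 9 (1981), 573–582.

[15] K. Røysland, P. Ryalen, M. Nygård, and V. Didelez, *Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses*, arXiv:2202.02311 (2022).

[16] T. Schweder, *Composable Markov processes*, J. Appl. Probab. 7 (1970), 400–410.

[17] I. Shpitser and J. Pearl, *Identification of joint interventional distributions in recursive semi-Markovian causal models*, in: Proc. 21st National Conf. on Artificial Intelligence, 2006, 1219–1226.

[18] J. Sun and F. W. Crawford, *Causal identification for continuous-time stochastic processes*, arXiv:2211.15934 (2022).

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] J. Wendland, N. Freitag, and M. Kschischo, *Observable neural ODEs for identifiable causal forecasting in continuous time*, arXiv:2604.26070 (2026).
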